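# On the nonparametric estimation of the expectile regression for operator-valued responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study expectile regression when the covariate is functional and the response is a bounded random operator, such as a covariance operator, scored in a unitarily invariant norm. We prove that the minimal score can be approached at a distribution-free rate if and only if the sequence space defining the norm has finite cotype. If this space is $q$-concave, $q\ge2$, a sequential kernel estimator based on $m$ local observations has excess score of order $m^{-1/q}$, up to logarithms and the usual bias term. No mixing condition is needed, provided that each response depends on the past only through its covariate. For the trace norm the rate is $m^{-1/2}$, which is minimax up to logarithms, whereas an exact minimizer of the empirical score may have no uniform rate at all.

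**Résumé.** Nous étudions la régression expectile d'un opérateur aléatoire borné sur une variable fonctionnelle, pour une norme unitairement invariante. Nous montrons que l'excès de score admet une vitesse uniforme si et seulement si l'espace de suites associé est de cotype fini. Pour la norme trace, nous obtenons la vitesse minimax à des facteurs logarithmiques près.

## 1. Introduction

Expectile regression, introduced in [15], replaces the squared error by an asymmetric squared error and so describes the tails of a conditional distribution as well as its center. Mohammedi, Bouzebda and Laksaci [14] gave the almost complete rate of its kernel estimator for a real response, a functional covariate and independent data. Among their perspectives are the treatment of dependent observations and the extension to the multivariate expectiles of [13]. These minimize the expectation of
$$p\|(Y-y)_+\|^2+(1-p)\|(Y-y)_-\|^2$$
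for a norm chosen by the user.

The motivation given in [14] is the volatility of portfolios recorded on ever finer grids. The natural response is then a covariance operator (see [16] for data of this kind), and covariance operators live in the trace class. The score above keeps its meaning if positive parts are taken in the spectral sense. This leads to the question studied here: for which norms can such expectiles be estimated at a rate that does not depend on the dimension?

The available results do not settle it. The work [7] on $L^1$-expectiles with functional covariates concerns extreme levels and responses of fixed dimension. The Fréchet mean estimators of [1] cover Banach spaces that are uniformly convex of power type 2. The bounds of [3] for empirical minimizers hold in every norm but grow linearly with the dimension. For the trace norm on $D\times D$ matrices, the matrix exponentiated gradient method [20] gives the rate $\sqrt{\log D/m}$, which is void for operators. By [18], dimension-free sequential rates for *all* convex Lipschitz losses essentially require a uniformly convex function on the unit ball, and the trace class has none.

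We answer the question for every unitarily invariant norm, for bounded responses and with accuracy measured by the excess score. A uniform rate exists exactly when the diagonal matrices form a space of finite cotype. The upper bound comes from an inequality valid for every individual sequence of responses, and this is what allows dependent observations. The same inequality applies to geometric medians and Fréchet means. To our knowledge, no dimension-free rate in the trace norm was known for any of these three problems, even for independent data.

The main difficulty is that matrices cannot be truncated monotonically. As new observations enlarge the set of relevant directions, the truncated target may rotate instead of growing. Lemma 9 constructs truncations whose $q$-variation is bounded at every dyadic scale.

Section 2 defines the model and the estimator. The results are stated in Section 3, discussed in Section 4 and proved in Section 5.

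## 2. Model and estimator

Fix a partition of $\mathbb N$, or of a finite initial segment of it, into blocks. Let $\mathcal A$ be the algebra of real block-diagonal matrices with finitely many nonzero entries, and let $\mathcal A_D$ consist of those supported on the first $D$ indices. We fix a norm on $\mathcal A$ such that
$$\|azb\|\le\|a\|_{\rm op}\|z\|\,\|b\|_{\rm op},\qquad a,z,b\in\mathcal A .$$
The response space $E$ is the completion of the symmetric elements of $\mathcal A$. The closure $E_0$ of the diagonal matrices is a Banach lattice.

With a single block we obtain all unitarily invariant norms, including the Schatten norms $\|\cdot\|_{S_r}$ and the trace norm $\|\cdot\|_{S_1}$. With blocks of size one we obtain vector responses under an absolute norm.

Fix $p\in(0,1)$ and put $\mu=\min(p,1-p)$. For symmetric $z\in\mathcal A$, Weyl's monotonicity principle gives
$$\|z_+\|=\min\{\|a\|:a\ge0,\ a\ge z\}.$$
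Hence $z\mapsto\|z_\pm\|$ are sublinear and 1-Lipschitz, and they extend to $E$. They do not increase when $z$ is replaced by $GzG$ with $0\le G\le1$. The same properties hold for $\gamma=\sqrt s$, where
$$s(z)=p\|z_+\|^2+(1-p)\|z_-\|^2 .$$
By the Cauchy–Schwarz inequality,
$$s(z)\ge p(1-p)\,\nu(z)^2,\qquad \nu(z):=\|z_+\|+\|z_-\|\ge\|z\|. \tag{1}$$

We observe pairs $(X_i,Y_i)$, $i\le n$, in $\mathcal F\times E$, where $(\mathcal F,d)$ is a semi-metric space. We fix $x\in\mathcal F$ and write $B(x,h)$ for the closed ball of radius $h$. The law $P_{x'}$ of the response at covariate $x'$ is carried by the unit ball of $E$. Put
$$F(y;x')=\int s(z-y)\,P_{x'}(dz),\qquad \mathcal E(y;x)=F(y;x)-\inf_EF(\cdot\,;x).$$
The conditional expectiles at $x$ are the zeros of the *excess score* $\mathcal E(\cdot\,;x)$.

Let $\Theta=\{y:\gamma(-y)\le2\}$ and $R=2/\sqrt{p(1-p)}$. For $\|z\|\le1$ we have
$$y\in\Theta\ \Rightarrow\ \|y\|\le R,\ \gamma(z-y)\le3;\qquad y\notin\Theta\ \Rightarrow\ \gamma(z-y)>1\ge\gamma(z). \tag{2}$$
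In particular, the infimum of $F(\cdot\,;x)$ may be taken over $\Theta$.

### A sequential forecaster

Call $\rho:E\to\mathbb R$ *admissible* if it is convex and 1-Lipschitz and if $\rho(GzG)\le\rho(z)$ for all symmetric $z,G\in\mathcal A$ with $0\le G\le1$. At round $t$ we issue a forecast $\pi_t$. We then observe a point $Z_t$ of the unit ball of $E$ and an admissible $\rho_t$, and we lose $\rho_t(Z_t-\pi_t)$.

Let $q\ge2$ be as in Assumption (A1) below. For $z\in\mathcal A$ define
$$\Psi(z)=\sup\Big\{\sum_i\|U_iz\|^q:\ U_i\in\mathcal A,\ \sum_iU_i^\top U_i\le1\Big\},$$
where the supremum is over finite families. For the trace norm we take $q=2$, and Lemma 7 shows that $\Psi(z)=\|z\|^2$.

Consider first a horizon $N=2^L$, $L\ge1$, and set
$$\kappa=N^{18L},\qquad \Lambda=3\log\kappa,\qquad \varepsilon=(\Lambda/N)^{1/q},\qquad \lambda=4^{q+1}N\varepsilon .$$
For $S\ge0$ in $\mathcal A$ and $e\in\{0,1\}$, let $\Pi_j$, $j\in\mathbb Z$, be the spectral projection of $S$ on $(\kappa^{2j+e},\kappa^{2j+e+2}]$. Define
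$$v=N^{-2}\sum_j\kappa^{2j+e}\Pi_j,\qquad \mathcal C_e(S)=\Big\{a\in\mathcal A:\ a=\sum_j\Pi_ja\Pi_j,\ v\le a\le\kappa^3v\Big\}.$$
On this compact convex set we use the penalty
$$\Omega(a)=\Psi(\Phi(a)),\qquad \Phi(a)=a+\Lambda^{-1}a(\log a-\log v).$$
The logarithms are taken on the range of $S$. Since $a$ commutes with $v$, we have $a\le\Phi(a)\le2a$.

Let $Z_t'$ be the upper left $D_t\times D_t$ corner of $Z_t$, where $D_0=1$ and $D_t\ge D_{t-1}$ is the least integer with $\|Z_t-Z_t'\|\le1/N$. Put $S_t=\sum_{i\le t}|Z_i'|$. Let $g_t$ be the subgradient at $\pi_t$, of least Hilbert–Schmidt norm, of $y\mapsto\rho_t(Z'_t-y)$ on the symmetric part of $\mathcal A_{D_t}$.

Write $t-1$ as a sum of strictly decreasing powers of two, and let $\mathcal R(t)$ be the set of partial sums, with $\mathcal R(1)=\emptyset$. The forecast is
$$\pi_t=\sum_{r\in\mathcal R(t)}\ \sum_{e=0,1}\ \sum_{\sigma=\pm1}\sigma\cdot\operatorname*{argmin}_{a\in\mathcal C_e(S_r)}\Big\{\sigma\sum_{r<i<t}\operatorname{tr}(g_ia)+\lambda\Omega(a)\Big\}. \tag{3}$$
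Each of these finite-dimensional problems is strictly convex by Lemma 10. To remove the horizon, we restart the forecaster on consecutive periods of lengths $N=2,4,8,\dots$

### The kernel estimator

Let $K$ be a kernel bounded by $C_3$, let $h=h_n$ be a bandwidth, and put
$$w_i=K(h^{-1}d(x,X_i))/C_3,\qquad m_n=\#\{i\le n:X_i\in B(x,h)\}.$$
Let $H(u)=u^2$ on $[0,3]$ and $H(u)=6u-9$ for $u>3$. We run the forecaster along the indices $i$ with $X_i\in B(x,h)$, in their natural order. Its inputs are the points $Y_i/R$ and the admissible losses $z\mapsto w_iH(R\gamma(z))/(6R)$.

If $\pi$ is the forecast issued just before $Y_i$ is used, set $\theta_i=R\pi$ when $R\pi\in\Theta$, and $\theta_i=0$ otherwise. The estimator is
$$\widehat\theta_n(p;x)=\sum_iw_i\theta_i\Big/\sum_iw_i ,$$
with the value $0$ if $m_n=0$.

## 3. Asymptotic properties of the estimator

We use the following conditions.

**(A1)** The lattice $E_0$ is $q$-concave with constant $M$, where $2\le q<\infty$. That is, for all diagonal $a_i\in\mathcal A$,
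$$\Big(\sum_i\|a_i\|^q\Big)^{1/q}\le M\Big\|\Big(\sum_i|a_i|^q\Big)^{1/q}\Big\| .$$

**(A2)** The conditional law of $Y_i$ given $X_i$ and $(X_j,Y_j)_{j<i}$ is $P_{X_i}$. Each $P_{x'}$ is carried by the unit ball of $E$.

**(A3)** For some $\beta>0$, $|F(y;x')-F(y;x)|\le C_1d(x,x')^\beta$ for all $y\in\Theta$ and $x'\in B(x,h)$.

**(A4)** The kernel $K$ is measurable, vanishes outside $[0,1]$, and satisfies $0<C_2\le K\le C_3$ on $[0,1]$.

**Theorem 1.** *Assume (A1)–(A4) and let $0<\delta<1$. With probability at least $1-\delta$, either $m_n=0$ or*
$$\mathcal E\big(\widehat\theta_n(p;x);x\big)\le2C_1h^\beta+C\left(\frac{(\log2m_n)^{1+2/q}}{m_n^{1/q}}+\sqrt{\frac{\log(n/\delta)}{m_n}}\right),$$
*where $C$ depends only on $p,q,M$ and $C_3/C_2$.*

*Suppose in addition that the $X_i$ are independent and identically distributed, and that $\phi_x(h)=\mathbb P(X_1\in B(x,h))$ satisfies $n\phi_x(h_n)/\log n\to\infty$. Then, almost completely,*
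$$\mathcal E\big(\widehat\theta_n(p;x);x\big)=O(h_n^\beta)+O\left(\frac{(\log n)^{1+2/q}}{(n\phi_x(h_n))^{1/q}}\right).$$

**Remark 2.** The norm $\|\cdot\|_{S_r}$, $1\le r<\infty$, satisfies (A1) with $q=\max(2,r)$ and $M=1$. For trace class responses the last term is therefore $(\log n)^2/\sqrt{n\phi_x(h_n)}$. No condition is placed on the ranks, the eigenvectors or the eigenvalue decay of the responses.

Theorem 1 follows from a statement that involves no probability.

**Theorem 3.** *Assume (A1). For all points $Z_t$ and $y$ of the unit ball of $E$, all admissible losses $\rho_t$ and all $m\ge1$,*
$$\sum_{t\le m}\rho_t(Z_t-\pi_t)\le\sum_{t\le m}\rho_t(Z_t-y)+C(q,M)\,m^{1-1/q}(\log2m)^{1+2/q}.$$

For the lower bounds we take the most favorable situation, in which $m$ independent responses are observed at $x$ itself. Put
$$\mathfrak M_m(E)=\inf_{\widehat\theta}\ \sup_{P_x}\ \mathbb E\,\mathcal E(\widehat\theta;x),$$
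where $\widehat\theta$ ranges over all estimators and $P_x$ over all laws on the unit ball.

**Theorem 4.** *For every $m\ge1$ the following hold.*

1. *If $E_0$ does not have finite cotype, then $\mathfrak M_m(E)\ge p(1-p)/3$.*
2. *For the trace norm in infinite dimension, $\mathfrak M_m(E)\ge c(p)\,m^{-1/2}$.*
3. *For $q\ge2$, the norm $\max(\|z\|_{\rm op},\|z\|_{S_q}/4)$ satisfies (A1) with $M=4$. In infinite dimension it has $\mathfrak M_m(E)\ge c(p)\,m^{-1/q}$.*

**Corollary 5.** *We have $\mathfrak M_m(E)\to0$ if and only if $E_0$ has finite cotype, and the convergence is then polynomial. For the trace class in infinite dimension,*
$$c(p)\,m^{-1/2}\le\mathfrak M_m(E)\le C(p)\,m^{-1/2}(\log2m)^2 .$$

The direct analogue of the estimator of [14] would be an arbitrary minimizer of the empirical score. The next result shows that it cannot replace $\widehat\theta_n$.

**Proposition 6.** *Take the trace norm in infinite dimension and $m\ge1/\mu$. There is a law on positive matrices of trace one such that, with probability at least $15/16$, the empirical score of $m$ independent observations has an exact minimizer whose excess score is at least $p(1-p)\mu^2/2$.*

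## 4. Some comments

### Some remarks on the hypotheses

We rely on a classical alternative [12, Section 1.f, in particular Theorems 1.f.7 and 1.f.12]. A Banach lattice of finite cotype is $q$-concave for some $q\in[2,\infty)$. Any other Banach lattice contains, for every $k$ and $\eta>0$, $k$ disjoint positive unit vectors whose sum has norm at most $1+\eta$. Thus Corollary 5 says that (A1) is necessary for a uniform rate. It excludes the operator norm.

Condition (A2) is a martingale assumption of the kind used in [11]. It covers Markov autoregressions and adaptively chosen covariates, and it requires neither stationarity nor mixing. The design enters the first bound of Theorem 1 only through $m_n$. The boundedness in (A2) is stronger than the moment condition of [14]. Conditions (A3) and (A4) play the same roles as the regularity and kernel conditions there.

### Some remarks on the expectile regression

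We measure accuracy by the score that defines the expectile, because the trace norm score can be flat in many directions. The proof of Proposition 6 gives an example. We claim no rate for the distance to an expectile. For a real response the score is strongly convex and faster rates for the excess score are available, so Theorem 1 does not replace the result of [14] in that case. Theorem 4 shows that our exponent is optimal for the trace norm and for the class of $q$-concave norms, not for each norm in that class.

The loss $\rho=\|\cdot\|$ is admissible, so Theorem 3 covers geometric medians. The proof of Theorem 1 is unchanged if $\gamma$ is replaced by the norm, and it then covers conditional Fréchet means.

Empirical minimizers are known to fail for specially constructed convex losses [17]. Proposition 6 shows this for a standard norm. Its example depends on $m$, and the minimizer there is not unique.

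### Some perspectives

We do not know whether a logarithm is needed in Corollary 5. Unbounded responses, censoring and the choice of the bandwidth are not treated here.

## 5. Proofs

Each lemma below takes place in some $\mathcal A_D$, whose identity is written $1$. If in each block the singular values of $z$ are weakly majorized by those of $z'$, then $z$ is a convex combination of matrices $az'b$ with $a,b$ contractions, and so $\|z\|\le\|z'\|$. The standard facts on unitarily invariant norms [2, Chapter IV] therefore apply:

- the norm is monotone on positive matrices and does not increase under pinchings;
- $\|z\|=\|z^\top\|=\||z|\|$;
- $\|z\|_{(2)}=\|zz^\top\|^{1/2}$ is a norm of the same kind, and $\|ab\|\le\|a\|_{(2)}\|b\|_{(2)}$.

### Two matrix inequalities

**Lemma 7.** *Under (A1), the function $\Psi$ is convex and $\|z\|^q\le\Psi(z)\le M^q\|z\|^q$. Moreover $\Psi(azb)\le\Psi(z)$ for contractions $a,b$, and*
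$$\Psi(z)\ge\Psi(Vz)+\|Uz\|^q\quad\text{whenever }V^\top V+U^\top U\le1. \tag{4}$$

*Proof.* Only the upper bound is not immediate from the definition. Let $\sum U_i^\top U_i\le1$, and put
$$A_i=z^\top U_i^\top U_iz,\qquad T=\sum_iA_i\le z^\top z,\qquad t=q/2-1,\qquad B_i=T^{t/2}A_iT^{t/2}.$$
Then $\sum B_i=T^{q/2}$, and in each block $B_i$ has the eigenvalues of $A_i^{1/2}T^tA_i^{1/2}$.

Let $\alpha>0$ be the $k$th largest eigenvalue of $A_i$ in a block. We claim that the $k$th largest eigenvalue of $B_i$ there is at least $\alpha^{1+t}$. For $t\le1$ this follows from $T^t\ge A_i^t$. For $t>1$, take a unit vector $\xi$ in the span of the first $k$ eigenvectors of $A_i$, and put $\zeta=A_i^{1/2}\xi$. Jensen's inequality gives
$$\langle T^t\zeta,\zeta\rangle\ge|\zeta|^2\big(\langle T\zeta,\zeta\rangle/|\zeta|^2\big)^t\ge\alpha^{1+t},$$
and the claim follows from the min–max principle. Hence $\|U_iz\|=\|A_i^{1/2}\|\le\|B_i^{1/q}\|$.

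Conjugate so that $T$ is diagonal. By the theorems of Schur and Birkhoff, the diagonal of $B_i$ is a convex combination $\sum_j\omega_{ij}b_{ij}$ of diagonal matrices with the same eigenvalues as $B_i$ in each block. Since $\sum_{i,j}\omega_{ij}b_{ij}=T^{q/2}$, applying (A1) to the matrices $(\omega_{ij}b_{ij})^{1/q}$ gives
$$\sum_i\|B_i^{1/q}\|^q\le M^q\|T^{1/2}\|^q\le M^q\|z\|^q .\qquad\square$$

The next lemma adapts the Datta–Renner lemma [6] of quantum information theory to our norms. The use of a geometric mean for $G$ comes from [8].

**Lemma 8.** *For $S,W\ge0$ there is $G$ with $0\le G\le1$ such that*
$$GWG\le S,\qquad\|(1-G)S(1-G)\|\le\|W\|.$$

*Proof.* Put $T=S+W$. Define $G=T^{-1/2}(T^{1/2}ST^{1/2})^{1/2}T^{-1/2}$ on the range of $T$, and $G=0$ on its kernel. Since $T^{1/2}ST^{1/2}\le T^2$, we have $0\le G\le1$. Also $GTG=S$, so $GWG\le S$ and $W=T-GTG$.

Put $J_k=(1-G)G^k$. Then $J_k\to0$, and telescoping gives
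$$(1-G)S(1-G)\le(1-G)T(1-G)=\sum_{k\ge0}J_kWJ_k .$$
Moreover $\sum J_k^2\le1$. If $\Pi$ is a projection of rank $j$ in a block, then $\sum J_k\Pi J_k$ lies between $0$ and $1$ and has trace at most $j$. So $\operatorname{tr}(\Pi\sum J_kWJ_k)$ is at most the sum of the $j$ largest eigenvalues of $W$ in that block. This is the required weak majorization. $\square$

### A slowly moving comparator

Fix $N=2^L$ and put $B=N^{4L}$. The dyadic intervals of generation $k\in\{0,\dots,L\}$ are the $2^k$ consecutive intervals $(l,r]$ of length $N2^{-k}$ that partition $(0,N]$.

**Lemma 9.** *Assume (A1). Let $Z'_1,\dots,Z'_N,y$ be symmetric matrices of norm at most one, and let $S_t=\sum_{i\le t}|Z_i'|$. There are symmetric matrices $y_0=0,y_1,\dots,y_N=y$ such that:*

*(a) $-BS_t\le y_t\le BS_t$ for $t<N$;*

*(b) $\rho(Z'_t-y_t)\le\rho(Z_t'-y)+2/N$ for $1\le t\le N$ and every admissible $\rho$;*

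*(c) in every generation, $\big(\sum_{(l,r]}\|y_r-y_l\|^q\big)^{1/q}\le4M$.*

*Proof.* We construct contractions $U_t$ by bisection, starting from $U_0=0$ and $U_N=1$. Let $u$ be the midpoint of an interval $(l,r]$ of generation $k<L$. Apply Lemma 8 to $N^{4(k+1)}S_u$ and $W=U_r|y|U_r^\top$. Call the resulting matrix $G_u$, and put $U_u=G_uU_r$. Then
$$U_u|y|U_u^\top\le N^{4(k+1)}S_u,\qquad\|(1-G_u)S_u(1-G_u)\|\le N^{-4(k+1)}. \tag{5}$$
Set $y_t=U_tyU_t^\top$. The first inequality in (5) gives (a).

For $t\le u$ we have $|Z'_t|\le S_u$, and therefore
$$\|Z'_t-G_uZ'_tG_u\|\le2\|(1-G_u)Z'_t\|\le2\big\|(1-G_u)|Z'_t|^{1/2}\big\|_{(2)}\le2N^{-2}.$$
Since $y_u=G_uy_rG_u$, admissibility yields
$$\rho(Z'_t-y_u)\le\rho(Z'_t-y_r)+2N^{-2}.$$
Starting at $u=t$, at most $L$ steps from a midpoint to the corresponding right endpoint lead to $N$. This proves (b).

For (c), the point is that a finer truncation hardly moves the coarser one on its left. The left endpoint $l$ is either $0$ or a midpoint from an earlier generation, so $U_l|y|U_l^\top\le N^{4k}S_u$. By (5),
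$$\big\|(1-G_u)U_l|y|^{1/2}\big\|_{(2)}\le N^{-2}. \tag{6}$$
Define recursively
$$\Delta_{(0,N]}=1,\qquad\Delta_{(l,u]}=G_u\Delta_{(l,r]},\qquad\Delta_{(u,r]}=(1-G_u)\Delta_{(l,r]}.$$
Because $G_u^2+(1-G_u)^2\le1$, we have $\sum_I\Delta_I^\top\Delta_I\le1$ in every generation.

The errors $e_{(l,r]}=(U_r-U_l-\Delta_{(l,r]})|y|^{1/2}$ satisfy $e_{(0,N]}=0$ and
$$e_{(l,u]}=G_ue_{(l,r]}-(1-G_u)U_l|y|^{1/2},$$
$$e_{(u,r]}=(1-G_u)e_{(l,r]}+(1-G_u)U_l|y|^{1/2}.$$
Thus (6) gives $\|e_I\|_{(2)}\le LN^{-2}\le1/N$ for every $I$. From
$$y_r-y_l=(U_r-U_l)yU_r^\top+U_ly(U_r-U_l)^\top$$
we obtain
$$\|y_r-y_l\|\le2\|(U_r-U_l)y\|\le2\|\Delta_{(l,r]}y\|+2/N .$$
By Lemma 7, $\sum_I\|\Delta_Iy\|^q\le M^q$ in each generation. Minkowski's inequality now bounds the left side of (c) by $2M+2\le4M$. $\square$

### The penalty

Uniform convexity of unitary ideals was studied in [19]. The norm here need not be uniformly convex, and the entropy term in $\Phi$ supplies the missing curvature.

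**Lemma 10.** *Under (A1), for $a',a''\in\mathcal C_e(S)$ we have $0\le\Omega(a')\le(2M\|a'\|)^q$ and*
$$\frac{\Omega(a')+\Omega(a'')}2\ge\Omega\Big(\frac{a'+a''}2\Big)+\frac{\|a'-a''\|^q}{4^{q+1}\Lambda}.$$

*Proof.* The first assertion follows from Lemma 7 and $0\le\Phi(a')\le2a'$.

Write $a'=a+b$ and $a''=a-b$. Choose an eigenbasis of $a$ adapted to the blocks and to the projections $\Pi_j$. In this basis $A=\Phi(a)$ is diagonal, with $a_i\le A_i\le2a_i$. Indices below run over the range of $S$, on which $a_i>0$.

Average a subgradient of $\Psi$ at $A$ over conjugations by diagonal sign matrices. This gives a diagonal subgradient $\varphi$. Replacing $A_i$ by zero does not increase $\Psi$, so $\varphi_i\ge0$.

Let $\eta(u)=u\log u$ and $J=\frac12\big(\eta(a+b)+\eta(a-b)\big)-\eta(a)$. The remaining terms of $\Phi$ are linear, so
$$\frac{\Omega(a')+\Omega(a'')}2-\Omega(a)\ge\Lambda^{-1}\sum_i\varphi_iJ_{ii}. \tag{7}$$

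We first bound $J_{ii}$ from below. We have
$$\eta(u)=\int_0^\infty\Big(\frac u{1+\tau}-1+\frac\tau{u+\tau}\Big)d\tau .$$
For symmetric $c$ with $\|c\|_{\rm op}<1$, we also have $\frac12\big((1+c)^{-1}+(1-c)^{-1}\big)\ge1+c^2$. Taking $c=(a+\tau)^{-1/2}b(a+\tau)^{-1/2}$ gives
$$J_{ii}\ge\sum_kb_{ik}^2\int_0^\infty\frac{\tau\,d\tau}{(a_i+\tau)^2(a_k+\tau)}\ge\sum_k\frac{b_{ik}^2}{2(a_i+a_k)}.$$
Put $w=\int_0^\infty e^{-\tau a}be^{-\tau a}d\tau$. Then $w_{ik}=b_{ik}/(a_i+a_k)$ and $b=wa+aw$. Hence
$$J_{ii}\ge\tfrac12a_i(w^2)_{ii}\ge\tfrac14A_i(w^2)_{ii}. \tag{8}$$

Since $-a\le b\le a$, we have $\|w\|_{\rm op}\le1/2$. Let $V=(1-w^2)^{1/2}\ge1-w^2$. By (4) and the subgradient inequality,
$$\|wA\|^q\le\Psi(A)-\Psi(VA)\le\sum_i\varphi_iA_i(1-V_{ii})\le\sum_i\varphi_iA_i(w^2)_{ii}. \tag{9}$$
Finally, $\|a'-a''\|=2\|b\|\le4\|wa\|\le4\|wA\|$. Combining this with (7)–(9) proves the lemma. $\square$

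**Lemma 11.** *Suppose that $S\ge0$, $\|S\|\le N$ and $-2BS\le z\le2BS$. There are $a^{e,\sigma}\in\mathcal C_e(S)$, for $e\in\{0,1\}$ and $\sigma=\pm1$, such that*
$$\|a^{e,\sigma}\|\le2\|z\|+\frac1N,\qquad\Big\|z-\sum_{e,\sigma}\sigma a^{e,\sigma}\Big\|\le\frac1N .$$

*Proof.* Let $Q_j$ be the spectral projection of $S$ on $(\kappa^j,\kappa^{j+1}]$. Write $z=S^{1/2}cS^{1/2}$ with $\|c\|_{\rm op}\le2B$. Then
$$\sum_jQ_{j-k}zQ_j=\Big(\sum_jQ_{j-k}S^{1/2}cS^{-1/2}Q_j\Big)S .$$
The terms in the bracket have orthogonal ranges and orthogonal initial spaces, so its operator norm is at most $2B\kappa^{-(k-1)/2}$. Summing over $k\ge2$ and adding the transposes gives
$$\Big\|\sum_{|i-j|\ge2}Q_izQ_j\Big\|\le8BN\kappa^{-1/2}\le\frac1N .$$

Let $\mathsf P_e$ be the pinching $z\mapsto\sum_j\Pi_jz\Pi_j$ associated with $e$. The remaining part $\sum_{|i-j|\le1}Q_izQ_j$ equals $z^0+z^1$, where $z^0=\mathsf P_0z$ and $z^1=\mathsf P_1(z-z^0)$. Both pinchings fix $S$, so $\|z^e\|\le2\|z\|$ and $-4BS\le z^e\le4BS$.

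The matrix $v$ associated with $e$ commutes with $z^e$ and satisfies $N^2v\le S\le\kappa^2N^2v$. Hence $\|v\|\le1/N$ and
$$0\le z^e_\pm\le4B\kappa^2N^2v\le(\kappa^3-1)v .$$
It suffices to take $a^{e,\pm1}=v+z^e_\pm$. $\square$

### Proof of Theorem 3

The argument uses the standard analysis of the regularized leader [10]. Adding forecasters attached to dyadic intervals is a known device against moving comparators, see [21].

Consider one period, of length $N$. If it is incomplete, pad it with zero points and zero losses. Replacing $Z_t$ by $Z'_t$ changes the difference of the two sums by at most $2$. By density we may assume that $y\in\mathcal A$.

Take the matrices $y_t$ of Lemma 9. By (b), by (c) in generation $L$, and by Hölder's inequality,
$$\sum_t\rho_t(Z'_t-y_{t-1})\le\sum_t\rho_t(Z_t'-y)+2+4MN^{1-1/q}. \tag{10}$$

For $1\le r<N$, let $n(r)$ be the largest power of two dividing $r$, and put $z_r=y_r-y_{r-n(r)}$. We have $r\in\mathcal R(t)$ exactly when $r<t\le r+n(r)$, and
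$$y_{t-1}=\sum_{r\in\mathcal R(t)}z_r .$$
Let $\pi_t^r$ be the contribution of $r$ to (3). By (a), $y_{t-1}\in\mathcal A_{D_t}$, so the subgradient inequality gives
$$\sum_t\big[\rho_t(Z'_t-\pi_t)-\rho_t(Z'_t-y_{t-1})\big]\le\sum_r\ \sum_{r<t\le r+n(r)}\operatorname{tr}\big(g_t(\pi^r_t-z_r)\big). \tag{11}$$
Note that $|\operatorname{tr}(g_tz)|\le\|z\|$ for symmetric $z\in\mathcal A_{D_t}$.

Fix $r,e,\sigma$. Let $f_t$ be the corresponding objective in (3) and $a_t$ its minimizer. Since $\lambda=4^{q+1}\Lambda\varepsilon^{1-q}$, Lemma 10 gives
$$f_t(a)\ge f_t(a_t)+\varepsilon^{1-q}\|a-a_t\|^q .$$
As $u-\varepsilon^{1-q}u^q\le\varepsilon$ for all $u\ge0$, it follows that
$$\min f_{t+1}\ge\min f_t+\sigma\operatorname{tr}(g_ta_t)-\varepsilon .$$
Sum over $t$ and use $\Omega\ge0$. For every $a\in\mathcal C_e(S_r)$ we get
$$\sum_{r<t\le r+n(r)}\sigma\operatorname{tr}\big(g_t(a_t-a)\big)\le\lambda(2M\|a\|)^q+n(r)\varepsilon .$$

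By (a), Lemma 11 applies to $z_r$ and $S_r$. Adding the four resulting inequalities bounds the inner sum of (11) by
$$4\lambda(2M)^q\big(2\|z_r\|+1/N\big)^q+n(r)\big(4\varepsilon+1/N\big).$$
For a given value of $n(r)$, the intervals $(r-n(r),r]$ are distinct members of one generation. By (c), their total contribution is at most
$$4\lambda(2M)^q(8M+1)^q+4N\varepsilon+1 .$$
There are $L$ values of $n(r)$, and $N\varepsilon=N^{1-1/q}(54L^2\log2)^{1/q}$. Together with (10), this bounds the difference of the two sums over the period by $C(q,M)N^{1-1/q}L^{1+2/q}$.

The first $m$ rounds meet only periods of length at most $2m$. Summing over these periods completes the proof. $\square$

### Proof of Theorem 1

We use the passage from sequential to statistical bounds of [4]. Fix $y\in\Theta$ with $\mathcal E(y;x)\le1/n$. Sums run over the $i\le n$ with $X_i\in B(x,h)$.

Let $\pi$ be the forecast that defines $\theta_i$. By (2),
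$$s(Y_i-\theta_i)\le H\big(\gamma(Y_i-R\pi)\big),\qquad s(Y_i-y)=H\big(\gamma(Y_i-y)\big).$$
Theorem 3, with comparator $y/R$, therefore gives
$$\sum_iw_i\big[s(Y_i-\theta_i)-s(Y_i-y)\big]\le6R\,C(q,M)\,m_n^{1-1/q}(\log2m_n)^{1+2/q}. \tag{12}$$

Put
$$\xi_i=w_i\big[F(\theta_i;X_i)-F(y;X_i)-s(Y_i-\theta_i)+s(Y_i-y)\big],$$
with $\xi_i=0$ when $X_i\notin B(x,h)$. By (A2), $\xi_i$ is centered given $X_i$ and the past. By (2), $|\xi_i|\le18\cdot\mathbf 1\{X_i\in B(x,h)\}$. Hoeffding's lemma thus yields
$$\mathbb E\exp\Big(\tau\sum_i\xi_i-162\tau^2m_n\Big)\le1,\qquad\tau>0 .$$
Optimize $\tau$ on each event $\{m_n=m\}$, $1\le m\le n$, and take a union bound. With probability at least $1-\delta$,
$$\sum_i\xi_i\le18\sqrt{2m_n\log(n/\delta)}. \tag{13}$$

By convexity and (A3),
$$F(\widehat\theta_n;x)-F(y;x)\le2C_1h^\beta+\frac{\sum_iw_i\,[F(\theta_i;X_i)-F(y;X_i)]}{\sum_iw_i}.$$
Since $\sum w_i\ge m_nC_2/C_3$, inequalities (12) and (13) prove the first assertion.

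For the second, take $\delta=n^{-2}$. Chernoff's bound gives $\mathbb P(m_n<n\phi_x(h_n)/2)\le e^{-n\phi_x(h_n)/8}$, which is summable in $n$. $\square$

### Proof of Theorem 4

In each case the law depends on independent uniform signs $\sigma_j$. We bound the excess score from below on average over these signs.

**Part 1.** By the alternative recalled in Section 4, there are disjoint positive unit vectors $f_j,f_j'\in E_0$, $j\le4m$, whose sum has norm at most $3/2$. Let $Y=\sigma_J(f_J-f'_J)$, with $J$ uniform. Put
$$y=\sum_j\Big[\frac{\sigma_j}2(f_j-f_j')+\Big(p-\frac12\Big)(f_j+f'_j)\Big].$$
Every coefficient of $Y-y$ equals $1-p$ or $-p$. Hence $s(Y-y)\le\frac94p(1-p)$.

A fresh index $J$ is absent from the sample with probability at least $3/4$, and then $\sigma_J$ is independent of $\widehat\theta$. The function $\nu$ is a norm and $\nu(f_J-f'_J)=2$. So the average of $\nu(Y-\widehat\theta)^2$ over $\sigma_J$ is at least $4$. By (1), the mean score of $\widehat\theta$ is at least $3p(1-p)$.

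Multiplying $Y$ by $2/3$ places it in the unit ball and leaves a gap of $p(1-p)/3$.

**Part 2.** Let $Y=D^{-1}\operatorname{diag}(\zeta_1,\dots,\zeta_D)$. Given the signs, the $\zeta_j$ are independent Bernoulli variables with means $\frac12+t\sigma_j$, where $t=\mu/(3\sqrt m)$.

By Pinsker's inequality, the two possible laws of the $m$ observations of a coordinate are at total variation distance at most $3t\sqrt m=\mu$. Any predictor of a fresh $\zeta_j$ thus has mean absolute error at least $\frac12-t\mu$. The trace norm dominates the $\ell_1$ norm of the diagonal. By (1) and Jensen's inequality, the mean score of $\widehat\theta$ is at least $p(1-p)(\frac14-t\mu)$.

Now take $y=D^{-1}\operatorname{diag}(p+\mu\sigma_j)$. Then $\|(Y-y)_+\|$ and $\|(Y-y)_-\|$ are averages of $D$ independent variables in $[0,1]$, with means $(1-p)/2-t\mu$ and $p/2-t\mu$. The mean score of $y$ is therefore at most
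$$p(1-p)\big(\tfrac14-2t\mu\big)+t^2\mu^2+1/D .$$
Since $t\mu\le p(1-p)/3$, letting $D\to\infty$ gives $\mathfrak M_m(E)\ge\frac29p(1-p)\mu^2m^{-1/2}$.

**Part 3.** The norm lies between $\|\cdot\|_{S_q}/4$ and $\|\cdot\|_{S_q}$, which gives (A1).

Let $k=\lceil(64R/\mu)^2\rceil m$, and label $2k$ diagonal matrix units as $e_{j,\pm1}$, $j\le k$. Put
$$f_j=(1-p)e_{j,\sigma_j}-p\,e_{j,-\sigma_j},$$
and let $Y=f_J$ with $J$ uniform. Take $y=t\sum_jf_j$ with $t=\mu k^{-1/q}/2$.

The matrix $(Y-y)_+$ has one entry $(1-t)(1-p)$ and $k-1$ entries $tp$, so its norm is $(1-t)(1-p)$. Likewise $\|(Y-y)_-\|=(1-t)p$. The score of $y$ is thus at most $p(1-p)(1-t)$.

By (2) we may assume that $\widehat\theta\in\Theta$. Let $b_j$ be its diagonal entry at $(j,1)$ minus its diagonal entry at $(j,-1)$. Then $\|b\|_{\ell_q}\le8R$. Also $\nu(f_j-\widehat\theta)\ge1-\sigma_jb_j$, and hence
$$\nu(f_j-\widehat\theta)^2\ge1-2\sigma_jb_j .$$
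Indices absent from the sample contribute zero to the mean of $\sigma_jb_j$, and at most $m$ indices are present. By Hölder's inequality, the mean score of $\widehat\theta$ is at least
$$p(1-p)\big(1-16R\,m^{1-1/q}/k\big)\ge p(1-p)(1-t/2).$$
The gap $p(1-p)t/2$ is at least $c(p)m^{-1/q}$. $\square$

### Proof of Corollary 5

If $E_0$ has finite cotype, then (A1) holds for some $q$ and $M$. Apply Theorem 1 with $\mathcal F=\{x\}$, $C_1=0$, $n=m$ and $\delta=1/(2m)$, and use $\mathcal E\le9$ on $\Theta$. This gives the upper bounds. The lower bounds are parts 1 and 2 of Theorem 4. $\square$

### Proof of Proposition 6

Let $k=8m^2$ and $D=2^k$. Consider the Jordan–Wigner matrices [9]
$$\Gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k-j)},\qquad j\le k .$$
They are anticommuting symmetric involutions, and every nonempty product of distinct $\Gamma_j$ has trace zero. Let $Y=(1+\Gamma_J)/D$ with $J$ uniform.

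The sampled indices $J_1,\dots,J_m$ are distinct with probability at least $15/16$. On this event put
$$\bar\Gamma=\frac1m\sum_i\Gamma_{J_i},\qquad r=\sqrt{1-1/m},\qquad\Sigma_i=(\Gamma_{J_i}-\bar\Gamma)/r .$$
The $\Sigma_i$ are symmetric involutions with sum zero. Hence, for every $y$,
$$\frac1m\sum_i\|Y_i-y\|\ge\frac1m\sum_i\operatorname{tr}\big(\Sigma_i(Y_i-y)\big)=r .$$
By (1), the empirical score is always at least $p(1-p)r^2$.

Choose a set $T$ of $k/2$ unsampled indices, and let $V=\prod_{j\in T}\Gamma_j$. As $|T|$ is a multiple of $4$, $V$ is a symmetric involution. It commutes with $\Gamma_j$ for $j\notin T$ and anticommutes with $\Gamma_j$ for $j\in T$. Put
$$W=r(2p-1+2\mu V),\qquad\widehat y=(1+\bar\Gamma+W)/D .$$
Then $Y_i-\widehat y=(r\Sigma_i-W)/D$, where $W$ commutes with $\Sigma_i$ and $\|W\|_{\rm op}\le r$. The positive and negative parts of this matrix have traces $r(1-p)$ and $rp$. So $\widehat y$ has empirical score $p(1-p)r^2$ and is an exact minimizer.

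Now let $Y$ be a fresh observation and put $t=2\mu r$. If $J\in T$, pairing $Y-\widehat y$ with the involution $(\Gamma_J-tV)/\sqrt{1+t^2}$ gives $\|Y-\widehat y\|\ge\sqrt{1+t^2}$. For the other indices, pairing with $\Gamma_J$ gives the lower bound $1$ if $J$ is unsampled and $1-1/m$ if it is sampled. Therefore
$$F(\widehat y;x)\ge p(1-p)\big(1+t^2/2-2/k\big).$$
The matrix $(2p/D)1$ has score $p(1-p)$. Since $t^2/2\ge\mu^2$ and $2/k\le\mu^2/4$, the result follows. $\square$
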